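# Turnpikes of Trained Mean-Field Transformers Beyond the Two-Well Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mean-field Transformers, attention gathers tokens into clusters, and a trained feedforward network (FFN) can move them away again near the output. Isobe, Inoue and Imaizumi proved an exponential turnpike bound for this model. They assume small noise, a positive definite attention matrix with simple top eigenvalue, and data below an energy threshold. We treat every symmetric attention matrix, every positive noise level and regularization strength, and every input distribution. Our one structural hypothesis is that the FFN can act on the non-decaying modes of stationary states. It holds for sufficiently wide FFNs and is void in the earlier setting. We prove that optimal dynamics pass through a bounded number of distinct plateaus, with a universal algebraic estimate whose order is sharp and with exponential estimates at non-degenerate states, including saddles. In the two-well regime we obtain the optimal exponent and prove that minimizers escape at the output.

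## 1 Introduction

A Transformer (Vaswani et al., 2017) updates its tokens layer after layer, so depth plays the role of time. For fixed symmetric weights, the token distribution follows a gradient flow, which accounts for clustering (Sander et al., 2022; Geshkovski et al., 2025). With noise, the associated energy $E$ has phase transitions and many stationary states (Shalova and Schlichting, 2024; Mun and Rosenzweig, 2026).

Isobe, Inoue and Imaizumi (2026), cited below as [III], added training to this picture. Their Theorem 3.9 states that an optimally trained network of depth $T$ satisfies
$$E(\mu_t^*)-E_{\min}\le C\big(e^{-at}+e^{-a(T-t)}\big).$$
It requires small noise, a $C^2$ loss $\ell$, a positive definite attention matrix with top eigenvalues $\lambda_1>\lambda_2$, and, in the notation of Section 2,
$$E(\mu_0)-E_{\min}+\frac{2C_\sigma}{\lambda_{\rm reg}}\operatorname{osc}\ell<\Delta_0,\qquad \operatorname{osc}\ell<\frac{\lambda_{\rm reg}}{8C_\sigma}\Delta_0,\tag{1.1}$$
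where $\Delta_0=\frac12\min\{\sinh\lambda_1,e^{\lambda_1}-e^{\lambda_2}\}$. These hypotheses leave only two stationary states within reach. They exclude nearly uniform inputs, weak regularization and isotropic attention. We therefore ask:

> **Q.** *What do optimally trained dynamics look like when the whole energy landscape is accessible?*

The answer again has three phases, with a richer middle one.

- **Phase 1 (Entry):** the distribution approaches the stationary set within a bounded depth.
- **Phase 2 (Chain of plateaus):** it stays near finitely many components of that set, each used once. A plateau may be unstable, and the distribution may drift along it.
- **Phase 3 (Terminal escape):** it can leave the last plateau in the final layers.

Our contributions are the following.

1. Theorem 3.6 proves this description with no energy threshold, spectral condition or smallness of the noise, once the FFN meets an explicit approximation condition (Proposition 3.3).
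2. Corollary 3.7 strengthens the theorem of [III] for arbitrary features. It weakens the first condition in (1.1), removes the second, allows Lipschitz losses and gives the optimal exponent. It also proves escape for minimizers, which [III] proves after one gradient step.
3. Proposition 3.8 treats zero noise, left open in [III], for inputs in a hemisphere and sufficient regularization.
4. Section 4 shows that multiple plateaus and the algebraic rate both occur.

**Notation.** The operators $\nabla,\operatorname{div},\Delta$ act on $\mathbb S^{d-1}$, $d\ge2$. We write $\omega$ for the uniform probability measure and identify measures with their densities. Unlabelled norms, distances and adjoints are those of $L^2$, $|W|$ is the Frobenius norm, and $\|A\|$ is the operator norm. We set $X=\{y\in L^2(\omega):\int y\,d\omega=1\}$ and $H=\{q\in L^2(\omega):\int q\,d\omega=0\}$. A prime on a map denotes its Fréchet derivative.

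## 2 Framework and problem setting

### 2.1 Token dynamics

We use the model of [III]. Fix a symmetric matrix $A$, a noise level $\varepsilon>0$ and smooth features $\sigma:\mathbb S^{d-1}\to\mathbb R^p$. For $W\in\mathbb R^{d\times p}$, put
$$K\mu(x)=\int e^{\langle x,Ay\rangle}d\mu(y),\qquad u_W(x)=(I-xx^\top)W\sigma(x),\qquad C_\sigma=\tfrac12\|\sigma\|_\infty^2 .$$
Starting from a probability measure $\mu_0$, the token distribution $\mu_t=\rho_t\omega$ solves
$$\partial_t\rho=\varepsilon\Delta\rho-\operatorname{div}\big(\rho(\nabla K\rho+u_{W_t})\big).\tag{2.1}$$
The energy and its dissipation are
$$E(\rho)=\varepsilon\int\rho\log\rho\,d\omega-\tfrac12\langle\rho,K\rho\rangle,\qquad D(\rho)=\int|\nabla(\varepsilon\log\rho-K\rho)|^2\rho\,d\omega,$$
and $E_{\min}=\min E$. The chain rule and the Cauchy–Schwarz inequality give
$$\Big|\frac d{dt}E(\rho_t)+D(\rho_t)\Big|\le\|\sigma\|_\infty|W_t|\,D(\rho_t)^{1/2}.\tag{2.2}$$
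Let $U=L^2(0,1;\mathbb R^{d\times p})$. For $(y,v)\in X\times U$, we write $\Phi_s(y,v)$ for the solution of (2.1) at time $s\le1$ with datum $y$ and control $v$, and $\Phi=\Phi_1$. Signed data are allowed (Lemma A.1).

### 2.2 Training as optimal control

Given $\lambda_{\rm reg}>0$, training minimizes
$$J(W)=\ell(\mu_T)+\frac{\lambda_{\rm reg}}2\int_0^T|W_t|^2dt .$$

**Assumption 2.1 (Lipschitz loss).** The loss $\ell$ is narrowly continuous, and it is $L^2$-Lipschitz on every $C^1$-bounded set of probability densities.

The $C^2$ losses of [III] qualify, because such sets lie in compact convex sets of Lipschitz densities. Minimizers exist by the direct method. Comparison with $W=0$ gives $\|W^*\|^2\le2\operatorname{osc}\ell/\lambda_{\rm reg}$.

Fix a level $\mathfrak E\in(0,\infty]$, and call $\mu_0$ *admissible* if
$$E(\mu_0)-E_{\min}+\frac{C_\sigma}{\lambda_{\rm reg}}\operatorname{osc}\ell\le\mathfrak E .$$
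By (2.2), $\frac d{dt}E\le\frac12C_\sigma|W_t|^2$, so optimal trajectories from admissible inputs satisfy $E(\mu_t^*)-E_{\min}\le\mathfrak E$. For $\mathfrak E=\infty$, every input is admissible.

## 3 Main mathematical results

We first describe the stationary set, then bound the adjoint state, and finally derive the turnpike estimates. The proofs are in Appendix A.

### 3.1 Landscape of the energy for general attention

For $y\in X$, define
$$\Gamma(y)=\frac{e^{Ky/\varepsilon}}{\int e^{Ky/\varepsilon}d\omega},\qquad G(y)=y-\Gamma(y),\qquad R(y)=\|G(y)\| .$$
The stationary states form the set $\mathcal S=\{R=0\}$. Let $\mathcal S_{\mathfrak E}=\{\nu\in\mathcal S:E(\nu)-E_{\min}\le\mathfrak E\}$.

**Proposition 3.1 (paths with small residual).** *The set $\mathcal S$ is compact and has finitely many connected components, on each of which $E$ is constant. For each component $\Sigma$ and $r>0$, there are a neighborhood $\mathcal N_\Sigma\subset X$ of $\Sigma$ and $C,\gamma>0$ such that, for all $y\in\mathcal N_\Sigma$:*

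- *$\operatorname{dist}(y,\Sigma)\le CR(y)^\gamma$;*
- *$y$ can be joined to any point of $\Sigma$ by a path of length at most $C$ that stays within distance $r$ of $\Sigma$ and along which $R\le CR(y)$.*

The linearization of (2.1) at $\nu\in\mathcal S$ and $W=0$ is
$$L_\nu q=\operatorname{div}\big(\nu\nabla(\varepsilon q/\nu-Kq)\big),\qquad q\in H\cap H^2(\mathbb S^{d-1}).$$
As a lower-order perturbation of $\varepsilon\Delta$, it generates a compact analytic semigroup on $H$. It is symmetric for $\langle\mathcal A^{-1}\cdot,\cdot\rangle$, where $\mathcal A=-\operatorname{div}(\nu\nabla\cdot)$. Its eigenvalues are thus real and semisimple, and they tend to $-\infty$. Set
$$\kappa(\nu)=\operatorname{dist}(0,\operatorname{spec}L_\nu).$$
We call $\nu$ *non-degenerate* if $\kappa(\nu)>0$. Since $\ker L_\nu=\ker G'(\nu)$ and $G'(\nu)$ is a compact perturbation of the identity, such a state is isolated and $\|y-\nu\|\le CR(y)$ near it. We call $\nu$ *stable* if all eigenvalues are negative. This holds if the Hessian $\varepsilon\int q^2/\nu\,d\omega-\langle q,Kq\rangle$ is positive definite on $H$.

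### 3.2 Adjoint analysis along optimal trajectories

Near a saddle, backpropagated gradients can grow exponentially with depth. The following Hautus condition rules this out for minimizers.

**Assumption 3.2 (visible non-decaying modes).** If $\nu\in\mathcal S_{\mathfrak E}$ and $\phi\in H$ is an eigenfunction of $L_\nu^*$ with eigenvalue $\zeta\ge0$, then $\int\nabla\phi\,\sigma^\top d\nu\ne0$.

The condition is void at stable states. At all other states it follows from an approximation property of the FFN.

**Proposition 3.3 (wide FFNs).** *Assumption 3.2 holds with $\mathfrak E=\infty$ whenever*
$$\eta_\sigma:=\sup_x\inf_{V\in\mathbb R^{d\times p}}\sup_y\big|e^{\langle x,Ay\rangle}Ax-V\sigma(y)\big|<\varepsilon\sqrt{d-1}\,e^{-(\sinh\|A\|)/\varepsilon}.$$
*In particular, if the smooth functions $\sigma_1,\sigma_2,\dots$ have dense span in $C(\mathbb S^{d-1})$, it holds for $\sigma=(\sigma_1,\dots,\sigma_p)$ and all large $p$.*

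For example, features spanning the polynomials of degree at most $k$ give $\eta_\sigma\le e^{\|A\|}\|A\|^{k+2}/(k+1)!$ by Taylor's formula. The required width does not depend on $\mu_0,\ell,\lambda_{\rm reg}$ or $T$.

From here through Theorem 3.6, Assumptions 2.1 and 3.2 are in force, and $(\rho,W^*)$ is an optimal pair with admissible input. Constants may depend on $(d,A,\varepsilon,\sigma,\lambda_{\rm reg},\ell,\mathfrak E)$, but not on $T$, $\mu_0$ or the minimizer. For integers $1\le n\le N:=\lfloor T\rfloor-1$, put
$$w_n=W^*_{n+\cdot}\in U,\qquad R_n=R(\rho_n),\qquad \Phi'(\rho_n,w_n)(q,\xi)=\mathsf A_nq+\mathsf B_n\xi .$$

**Lemma 3.4 (bounded adjoint).** *There are $\phi_1,\dots,\phi_{N-1}\in H$ with*
$$\|\phi_n\|\le C,\qquad w_n=-\mathsf B_n^*\phi_n,\qquad \phi_{n-1}=\mathsf A_n^*\phi_n\quad(n\ge2).$$

### 3.3 Turnpike bounds without an energy threshold

The next lemma takes the place of (1.1). It says that an optimal trajectory does almost nothing between two close visits to the same component that are far apart in depth.

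**Lemma 3.5 (no round trips).** *Each component $\Sigma\subset\mathcal S_{\mathfrak E}$ has a neighborhood $\mathcal N_\Sigma$ such that, for integers $1\le s<t\le N$ with $\rho_s,\rho_t\in\mathcal N_\Sigma$,*
$$F(s,t):=\int_s^t\big(|W^*|^2+D(\rho)\big)+\sum_{n=s}^tR_n^2\le C\Big(R_s+R_t+\frac1{t-s}\Big).$$

*Proof sketch.* Let $h$ be the expression in parentheses on the right. Travel from $\rho_s$ to $\rho_t$ at speed of order $h$ along the paths of Proposition 3.1. This violates the dynamics by $O(h)$ in each of $O(1/h)$ layers. Feedback repairs the violations at total cost $O(h)$, and optimality gives the claim.

**Theorem 3.6 (global turnpike).** *Let $A$ be symmetric, let $\varepsilon,\lambda_{\rm reg}>0$ and $\mathfrak E\in(0,\infty]$, and suppose Assumptions 2.1 and 3.2 hold. There are $T^*,C,\gamma>0$ with the following property.*

*For every $T>T^*$, admissible $\mu_0$ and optimal pair, there are layers $0=T_0<\dots<T_m=T$ and pairwise distinct components $\Sigma_1,\dots,\Sigma_m$ of $\mathcal S_{\mathfrak E}$ for which (i) and (ii) hold. Here $\tau(t)=\min_i|t-T_i|$, and the pointwise bounds concern $t\in[T_{j-1},T_j]$ with $\tau(t)\ge1$.*

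*(i) In all cases,*
$$|E(\rho_t)-E(\Sigma_j)|\le\frac C{\tau(t)},\qquad \operatorname{dist}(\rho_t,\Sigma_j)\le\frac C{\tau(t)^\gamma},$$
$$\int_{\{\tau\ge k\}}\big(|W_t^*|^2+D(\rho_t)\big)\,dt\le\frac Ck\qquad(k\ge1).\tag{3.1}$$

*(ii) If $\Sigma_j=\{\nu\}$ with $\nu$ non-degenerate, then for every $0<a<\kappa(\nu)$,*
$$|E(\rho_t)-E(\nu)|+\|\rho_t-\nu\|^2+\int_t^{t+1}|W^*_s|^2ds\le C_a\,e^{-2a\tau(t)} .$$
*If $\nu$ is stable, this also holds for $a=\kappa(\nu)$.*

The number $m$ is at most the number of components of $\mathcal S$, which depends only on $A$ and $\varepsilon$.

To specialize the theorem, let $A$ be positive definite with $\lambda_1>\lambda_2$ and top eigenvector $e_1$. We quote two static results from [III, Proposition 3.2 and the sign-changing barrier in Appendix A.3].

- For small $\varepsilon$, the minimizers of $E$ are two antipodal states $\bar\mu^\pm$ with positive definite Hessian.
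- As $\varepsilon\to0$, all other stationary states, and all $\mu$ with $\int x_1d\mu=0$, satisfy $E-E_{\min}\ge\Delta_0-o(1)$ uniformly.

**Corollary 3.7 (two wells: optimal rate and escape).** *For such $A$, let $\mathfrak E<\Delta_0$ and let $\varepsilon$ be small in terms of $A$ and $\mathfrak E$. Suppose Assumption 2.1 holds, with $\sigma$ arbitrary, and put $\kappa=\kappa(\bar\mu^\pm)$. For large $T$, every optimal pair with admissible input satisfies*
$$E(\mu_t^*)-E_{\min}\le C\big(e^{-2\kappa t}+e^{-2\kappa(T-t)}\big),\qquad t\in[0,T].$$
*This statement is false for any larger exponent.*

*Let $\nu\in\{\bar\mu^\pm\}$ have the same sign of $\int x_1d\nu$ as $\int x_1d\mu_0$. If $W=0$ is not optimal for the input $\nu$ at some depth, then $E(\mu_T^*)-E_{\min}\ge c>0$ for all large $T$, with $c$ independent of $T$.*

The last hypothesis holds when $\nabla J(0)\ne0$ for the input $\nu$. It therefore holds whenever the one-step bound of [III, Proposition 3.5] is non-trivial.

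**Proposition 3.8 (no noise).** *Let $A$ be as in Corollary 3.7, let $\varepsilon=0$, and let $\ell$ be Lipschitz for the 2-Wasserstein distance. Put $c_0=(\lambda_1-\lambda_2)e^{-\lambda_2}$ and $\kappa_0=(\lambda_1-\lambda_2)e^{\lambda_1}$. Suppose that $\operatorname{supp}\mu_0\subset\{x_1\ge m_0\}$ with $m_0>0$, and that $2C_\sigma\operatorname{osc}\ell<\lambda_{\rm reg}c_0m_0^2$. Then every optimal pair satisfies, with $C$ independent of $T$,*
$$E(\mu_t^*)-E_{\min}\le C\big(e^{-2\kappa_0t}+e^{-2\kappa_0(T-t)}\big).$$

## 4 Examples with isotropic attention

Let $A=\beta I$ with $\beta>0$. Then $K1$ is constant and $Kx_1=k_1x_1$ with $k_1>0$. The following examples show that the form of Theorem 3.6 is forced.

**Proposition 4.1.** *Let $0<\varepsilon<k_1/2$. Suppose that Assumption 3.2 holds with $\mathfrak E=\infty$ and that the span of the features contains the constants.*

*(a) **Slow drift.** There are an input, a smooth loss and $c>0$ such that, for all large $T$, every minimizer and every decomposition as in Theorem 3.6 satisfy $\int_{\{\tau\ge cT\}}(|W^*|^2+D)\ge c/T$. Thus the order $1/k$ in (3.1) is optimal.*

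*(b) **Several plateaus.** For $\mu_0=\omega$, there is a loss satisfying Assumption 2.1 for which $m\ge2$ for all large $T$.*

## 5 Related Work, Limitations, and Discussion

**Relation to mean-field Transformers.** The closest work is [III]. From it we take the model, the energy budget and the two-well landscape. Its proof needs the linearized flow to contract outside a bounded set of layers, which fails on unstable or degenerate plateaus. Proposition 3.8 starts from the hemisphere argument for the untrained flow (Geshkovski et al., 2025), with an anisotropic inequality that also appears in [III].

**Relation to turnpike theory.** Deriving exponential bounds from a hyperbolic optimality system is classical (Trélat and Zuazua, 2015), and Bonnet-Weill et al. (2026) give a mean-field version. The global results of Esteve-Yagüe et al. (2022) and Trélat, Zeng and Zhang (2026) use a running cost that selects the turnpike. Here all stationary states cost nothing. Competition between turnpikes is surveyed by Trélat and Zuazua (2025), and $1/T$ corrections appear in Trélat (2020).

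**Origin of the tools.** Proposition 3.1 uses the finite-dimensional reduction of Simon (1983), which Choi, Jeong and Seo (2025) applied to uncontrolled McKean–Vlasov flows. The splitting of $E$ in Lemma A.2 is standard; see Monmarché and Reygner (2024). Kalise, Moschen and Pavliotis (2025) stabilize such flows through the Hautus test. Slow travel along steady states is the quasi-static method of Coron and Trélat (2004). Iterating a competitor estimate follows Esteve-Yagüe et al. (2022), and Lemma 3.4 is an exact penalization argument (Clarke, 1983). The main new step is Lemma 3.5, which needs no manifold structure on $\mathcal S$.

**Limitations.** We do not know whether Assumption 3.2 can be dropped above the threshold. The constants are not claimed to be uniform in $\varepsilon$, nor the pointwise algebraic rates to be optimal. The noiseless problem remains open for general inputs.

## 6 Conclusion

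With a sufficiently wide FFN, the turnpike behavior of trained noisy mean-field Transformers holds on the whole energy landscape. The single clustered plateau becomes a finite chain, with exponential estimates at its non-degenerate members and a sharp algebraic estimate in general.

## Appendix A Proofs

### A.1 Proofs for Section 3.1

We first collect the estimates on the flow and the energy that are used throughout.

**Lemma A.1.** *The maps $\Phi_s$ are defined on all of $X\times U$. The following hold on bounded sets, uniformly in $s\in[0,1]$.*

*(a) $\Phi_s$ has a bounded Lipschitz derivative. For $\nu\in\mathcal S$,*
$$\Phi'(\nu,0)(q,\xi)=e^{L_\nu}q-\int_0^1e^{(1-t)L_\nu}\operatorname{div}(\nu u_{\xi_t})\,dt .$$

*(b) $\|\Phi_s(y,v)-y\|\le C(R(y)+\|v\|)$.*

*(c) $\|\Phi(\mu,v)\|_{C^1}\le C$ for all probability measures $\mu$, with $C$ depending only on a bound for $\|v\|$.*

*Proof.* The transport term in (2.1) is a bounded quadratic map from $C([0,1];L^2)\times U$ to $L^2(0,1;H^{-1})$. A contraction argument gives local solutions for signed data. Each solves a linear Fokker–Planck equation, so its $L^1$ norm does not increase. The drift $b=\nabla K\rho+u_v$ therefore obeys $\|b_t\|_{C^k}\le C_k(1+|v_t|)$. For every $k\in\mathbb Z$, this yields
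$$\tfrac d{dt}\|\rho\|_{H^k}^2+\varepsilon\|\rho\|_{H^{k+1}}^2\le C_k(1+|v_t|^2)\|\rho\|_{H^k}^2 .$$
The case $k=0$ gives global existence. Probability measures are bounded in $H^{-d}$, so gaining one derivative on each of finitely many subintervals gives (c).

Next let $\tilde\rho$ be bounded in $C([0,1];L^2)$, and consider
$$\partial_tq=\varepsilon\Delta q-\operatorname{div}(qb+\tilde\rho\nabla Kq+g).$$
Testing with $q$ gives $\sup_t\|q_t\|\le C(\|q_0\|+\|g\|_{L^2_tL^2_x})$. The difference $\rho-\tilde\rho$ of two solutions satisfies this equation with $g=\tilde\rho\,u_{v-\tilde v}$, and the linearized equation has the same form. So do the equations for the first-order Taylor remainder and for the difference of two linearizations, with $g$ bilinear in the increments. This proves (a).

Finally, $\varepsilon\nabla\Gamma(y)=\Gamma(y)\nabla Ky$. Hence $q_s=\Phi_s(y,v)-\Gamma(y)$ solves the same equation with $\tilde\rho=\Gamma(y)$, $q_0=G(y)$ and $g=\Gamma(y)(u_v-\nabla KG(y))$. This proves (b). ∎

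**Lemma A.2.** *Let $\hat E(y)=\frac12\langle y,Ky\rangle-\varepsilon\log\int e^{Ky/\varepsilon}d\omega$. Then $\|\hat E'(y)\|\le CR(y)$ on $X$. For probability densities $\rho\le M$,*
$$0\le E(\rho)-\hat E(\rho)\le CR(\rho)^2,\qquad R(\rho)^2\le C_MD(\rho).$$

*Proof.* We have $\hat E'(y)q=\langle KG(y),q\rangle$. For a probability density $\rho$, the function $\Gamma=\Gamma(\rho)$ satisfies
$$\max\Gamma/\min\Gamma\le e^{2(\sinh\|A\|)/\varepsilon}.\tag{A.1}$$
Put $h=\rho/\Gamma$. Then $E-\hat E=\varepsilon\int h\log h\,\Gamma d\omega$, which lies between $0$ and $\varepsilon\int(h-1)^2\Gamma d\omega$. Also, $D=\varepsilon^2\int h^{-1}|\nabla h|^2\Gamma d\omega\ge c_M\int(h-1)^2\Gamma d\omega$ by the Poincaré inequality. By (A.1), the last integral is comparable to $R(\rho)^2$. ∎

We use two classical facts about a real analytic function $f\ge0$ near $0\in\mathbb R^n$ with $f(0)=0$ (Bierstone and Milman, 1988, §§2 and 6).

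- The Łojasiewicz inequality $|\nabla f|\ge cf^{1-\vartheta}$ holds near $0$ for some $\vartheta\in(0,\frac12]$.
- The zero set of $f$ in a small closed ball has finitely many components. Any two points of one component are joined inside it by a path of uniformly bounded length.

*Proof of Proposition 3.1.* The set $\mathcal S$ is closed and bounded in $C^1$, hence compact. Fix $\nu\in\mathcal S$. The map $G:X\to H$ is analytic and $G'(\nu)$ is Fredholm. Let $\pi_0,\pi_1$ be the orthogonal projections onto its kernel and range. By the analytic inverse function theorem,
$$(\xi,\eta)=(\pi_0(y-\nu),\pi_1G(y))$$
is an analytic bi-Lipschitz chart near $\nu$, which we restrict to the $r$-ball around $\nu$. We join any $y$ sufficiently close to $\nu$ to $\nu$ in three stages.

1. Follow the segment from $(\xi,\eta)$ to $(\xi,0)$. Since $\|\eta\|\le R(y)$ and $R$ is locally Lipschitz, both the length and the values of $R$ are at most $CR(y)$.
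2. Follow the negative gradient flow of $f(\xi)=R(\xi,0)^2$, an analytic function of finitely many variables. Along it $R$ decreases and $-\frac d{dt}f^\vartheta\ge c\vartheta|\dot\xi|$. The flow thus has length at most $CR(y)^{2\vartheta}$, remains in the chart and converges to a zero of $f$.
3. For $y$ close enough to $\nu$, this zero lies in the component of the local zero set that contains $0$. Join it to $0$ there by a path of bounded length.

If $y\in\mathcal S$, the whole path lies in $\mathcal S$. The components of $\mathcal S$ are therefore relatively open, and so finite in number. Cover a component $\Sigma$ by finitely many such open neighborhoods, and let $\mathcal N_\Sigma$ be their union. Chaining through the cover joins any two points of $\Sigma$ inside $\Sigma$ with bounded length. This gives the required paths, and stages 1 and 2 give the distance bound. Finally, $E=\hat E$ and $\hat E'=0$ on $\mathcal S$, so $E$ is constant on $\Sigma$. ∎

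Integrate $\hat E'$ along these paths, or along a segment, and apply Lemma A.2. For uniformly bounded probability densities $\rho$, we obtain
$$|E(\rho)-E(\Sigma)|\le CR(\rho)\quad(\rho\in\mathcal N_\Sigma),\qquad |E(\rho)-E(\nu)|\le C\|\rho-\nu\|^2\quad(\nu\in\mathcal S).\tag{A.2}$$

### A.2 Proofs for Section 3.2

*Proof of Proposition 3.3.* Suppose that $L_\nu^*\phi=\zeta\phi$ with $\zeta\ge0$ and $\int\nabla\phi\,\sigma^\top d\nu=0$. Put $\psi=\phi-\int\phi\,d\nu$. The identity $\langle L_\nu(\nu\psi),\phi\rangle=\zeta\int\psi^2d\nu$ gives
$$\varepsilon\|\nabla\psi\|_{L^2(\nu)}^2\le\int\psi(x)\int e^{\langle x,Ay\rangle}Ax\cdot\nabla\psi(y)\,d\nu(y)\,d\nu(x).$$
Subtracting any $V\sigma(y)$ from $e^{\langle x,Ay\rangle}Ax$ leaves the inner integral unchanged. The right side is therefore at most $\eta_\sigma\|\psi\|_{L^2(\nu)}\|\nabla\psi\|_{L^2(\nu)}$. By (A.1) and the Poincaré inequality on the sphere,
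$$\|\nabla\psi\|_{L^2(\nu)}\ge\sqrt{d-1}\,e^{-(\sinh\|A\|)/\varepsilon}\|\psi\|_{L^2(\nu)} .$$
The hypothesis forces $\psi=0$, hence $\phi=0$. For the last claim, the functions $y\mapsto e^{\langle x,Ay\rangle}Ax$ form a compact family, so $\eta_\sigma\to0$ as $p\to\infty$. ∎

We next show that approximate trajectories can be repaired at a cost independent of their length. A *pseudo-orbit* on an integer interval $[s,t]$ is a sequence $(y_n,v_n)\in X\times U$, and its *defects* are
$$f_n=\|y_{n+1}-\Phi(y_n,v_n)\|,\qquad s\le n<t.$$
Given $r>0$, an index is *bad* if $\operatorname{dist}(y_n,\mathcal S_{\mathfrak E})>r$ or $\|v_n\|>r$. The pseudo-orbit is *$M$-tame* if $\|y_n\|,\|v_n\|\le M$ and at most $M$ indices are bad.

**Lemma A.3 (tracking).** *There is $r>0$ such that, for every $M$, there are $C,\delta>0$ and $\theta\in(0,1)$ with the following property. For each $M$-tame pseudo-orbit with defects at most $\delta$, there are $\xi_n\in U$ such that the orbit $z_s=y_s$, $z_{n+1}=\Phi(z_n,v_n+\xi_n)$ satisfies*
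$$\|z_n-y_n\|+\|\xi_n\|\le\mathsf e_n:=C\sum_{s\le i<n}\theta^{n-i}f_i .$$

*Proof.* Fix $\nu\in\mathcal S_{\mathfrak E}$, and let $\Pi$ be the finite-rank spectral projection of $L_\nu$ for the eigenvalues $\zeta\ge0$. By the Hautus test, a finite-dimensional linear system is controllable if no adjoint eigenvector annihilates the range of the control operator. Assumption 3.2 is this condition for the linearized system projected by $\Pi$. Hence there is a bounded linear map $\Theta_\nu:H\to U$ with $\Pi\,\Phi'(\nu,0)(q,\Theta_\nu q)=0$ for all $q$.

The semigroup decays exponentially on $\ker\Pi$. So for some integer $k_\nu$,
$$\|e^{(k_\nu-1)L_\nu}\Phi'(\nu,0)(q,\Theta_\nu q)\|\le\tfrac14\|q\| .$$
Let $\Psi(y;v_0,\dots,v_{k_\nu-1})$ be the $k_\nu$-fold iterate of $\Phi$. By continuity of $\Psi'$, there is $r_\nu\in(0,1)$ such that
$$\|\Psi(y+q;v_0+\Theta_\nu q,v_1,\dots)-\Psi(y;v_0,v_1,\dots)\|\le\tfrac12\|q\|\tag{A.3}$$
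whenever $\|y-\nu\|\le2r_\nu$ and $\|q\|,\|v_i\|\le r_\nu$. Cover $\mathcal S_{\mathfrak E}$ by finitely many balls $B(\nu,r_\nu)$. Let $r$ be the least radius and $k$ the largest $k_\nu$ in this cover.

We build the orbit in blocks. Suppose a block starts at $n$ with error $q=z_n-y_n$, where $\|q\|\le r$.

- If $n+k\le t$ and none of $n,\dots,n+k-1$ is bad, choose $\nu$ in the cover with $\|y_n-\nu\|\le2r_\nu$. Take a block of length $k_\nu$, with $\xi_n=\Theta_\nu q$ and no other correction. By (A.3) and Lemma A.1(a), the final error is at most $\frac12\|q\|+C\sum_{\rm block}f_i$.
- Otherwise take one uncorrected step. The final error is at most $C\|q\|+f_n$.

At most $k(M+1)$ blocks are of the second kind. Hence, over consecutive blocks of total length $j$, the product of the factors multiplying $\|q\|$ is at most $C2^{-j/k}$. Inside a block, the error is bounded by a constant times $\|q\|$ plus the defects met so far.

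This proves the estimate with $\theta=2^{-1/k}$, as long as the errors at earlier block starts are at most $r$. For small $\delta$, the estimate itself guarantees this by induction. ∎

**A priori bounds.** By Lemma A.1(c), the optimal densities $\rho_t$, $t\ge1$, lie in a fixed $L^2$-compact set $\mathcal Q$ of uniformly Lipschitz probability densities with $E-E_{\min}\le\mathfrak E$. For $n\ge2$ and $t\in[n-1,n]$, Lemma A.1(b) gives $R_n\le C(R(\rho_t)+\|w_{n-1}\|)$. With Lemma A.2 and (2.2), we get
$$R_n^2\le C\int_{n-1}^n(|W^*|^2+D),\qquad \int_s^tD\le2\big(E(\rho_s)-E(\rho_t)\big)+C\int_s^t|W^*|^2 .\tag{A.4}$$
Consequently,
$$\int_1^T(|W^*|^2+D)+\sum_{n=1}^NR_n^2\le C.\tag{A.5}$$
By compactness, $R$ has a positive lower bound on the part of $\mathcal Q$ outside any neighborhood of $\mathcal S_{\mathfrak E}$. So $(\rho_n,w_n)$ is $M$-tame for a fixed $M$, even with $r/2$ in place of $r$.

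**Lemma A.4 (comparison).** *For every $M$ there are $C,\delta>0$ with the following property. Let $(y_n,v_n)$ be $M$-tame on $[s,t]\subset[1,N]$, with $y_s=\rho_s$, $y_t=\rho_t$ and defects at most $\delta$. Then, with sums over $s\le n<t$,*
$$\sum\|w_n\|^2\le\sum\|v_n\|^2+C\sum f_n .\tag{A.6}$$
*If all $v_n$ vanish, then also*
$$\sum\|w_n\|^2\le C\Big(\sum f_n^2+\max f_n\Big).\tag{A.7}$$

*Proof.* Extend the pseudo-orbit by $(\rho_n,w_n)$ for $t\le n\le N$. It remains tame with a larger fixed constant, and the new defects vanish. Apply Lemma A.3, noting that $\mathsf e_n=\theta^{n-t}\mathsf e_t$ for $n\ge t$.

Use the resulting control on $[s,N]$ and $W^*$ elsewhere. This is a competitor from the same input, so its states are probability densities. Its additional control cost on $[t,N]$ is at most $C\mathsf e_t$. Since $1\le T-N<2$, Lemma A.1(a),(c) and Assumption 2.1 show that the loss changes by at most $C\mathsf e_N\le C\mathsf e_t$. Optimality gives
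$$\sum\|w_n\|^2\le\sum(\|v_n\|+\mathsf e_n)^2+C\mathsf e_t .$$
Both claims follow from Young's convolution inequality. ∎

*Proof of Lemma 3.4.* Take $q_n\in H$ with $q_1=q_N=0$, and $\xi_n\in U$. Apply (A.6) to $(\rho_n+hq_n,w_n+h\xi_n)$ on $[1,N]$, and let $h\to0$ from both sides. This gives
$$\Big|\sum\langle w_n,\xi_n\rangle\Big|\le C\sum\|q_{n+1}-\mathsf A_nq_n-\mathsf B_n\xi_n\| .$$
By the Hahn–Banach theorem in $H^{N-1}$ with the $\ell^1$ norm, there are $\phi_n$ with $\|\phi_n\|\le C$ and
$$\sum\langle w_n,\xi_n\rangle=\sum\langle\phi_n,q_{n+1}-\mathsf A_nq_n-\mathsf B_n\xi_n\rangle$$
for all such $(q,\xi)$. Comparing the coefficients of $\xi_n$ and $q_n$ proves the lemma. ∎

### A.3 Proofs for Section 3.3

Take the neighborhoods $\mathcal N_\Sigma$ from Proposition 3.1, with $r$ from Lemma A.3, and shrink them to be pairwise disjoint.

*Proof of Lemma 3.5.* Let $h=R_s+R_t+(t-s)^{-1}$. By (A.5), we may assume that $h$ is below a small fixed constant. Put $k=\lfloor1/(2h)\rfloor$, so that $k\ge1/(4h)$ and $2k\le t-s$. Fix $\nu\in\Sigma$.

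Define a pseudo-orbit with $v_n=0$ as follows. It follows the path of Proposition 3.1 from $\rho_s$ to $\nu$ in $k$ steps of equal arc length. It then rests at $\nu$. In its last $k$ steps it follows the path from $\rho_t$ to $\nu$ backwards. No index is bad. By Lemma A.1(b),
$$f_n\le\|y_{n+1}-y_n\|+CR(y_n)\le Ch,$$
and at most $2k\le1/h$ defects are nonzero.

Thus (A.7) gives $\int_s^t|W^*|^2\le Ch$. By (A.2), $|E(\rho_s)-E(\rho_t)|\le Ch$. The remaining terms of $F(s,t)$ are bounded by (A.4) and $R_s^2\le h$. ∎

*Proof of Theorem 3.6.*

**Step 1: the plateaus.** By compactness of $\mathcal Q$ and Lemma A.1(b), there is $\delta_1>0$ such that, if $R_n,\|w_n\|\le\delta_1$, the arc $(\rho_t)_{n\le t\le n+1}$ lies in a single $\mathcal N_\Sigma$ with $\Sigma\subset\mathcal S_{\mathfrak E}$. With the constant of Lemma 3.5, choose $\delta_0$ and $n_0$ so that $C(2\delta_0+1/n_0)\le\delta_1^2$.

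Call an index $n$ *settled* if $R_n\le\delta_0$. After decreasing $\delta_0$, each settled index has $\rho_n\in\mathcal N_\Sigma$ for a unique $\Sigma\subset\mathcal S_{\mathfrak E}$, which we call its label. By (A.5), only boundedly many indices are not settled.

Let $s_1$ be the first settled index and $t_1$ the last settled index with the same label. Let $s_2$ be the first settled index after $t_1$, and continue in this way. The intervals $[s_j,t_j]$ have distinct labels and contain all settled indices. Discard those shorter than $n_0$, and renumber the rest as $j=1,\dots,m$, with labels $\Sigma_j$.

The remaining intervals cover $[0,T]$ up to a set of bounded measure, so $m\ge1$ for large $T$. On each of them $F(s_j,t_j)\le\delta_1^2$. Since consecutive arcs share an endpoint, $\rho_t\in\mathcal N_{\Sigma_j}$ for all $t\in[s_j,t_j]$.

Set $T_j=t_j$ for $0<j<m$. Then $[T_{j-1},T_j]$ exceeds $[s_j,t_j]$ by a bounded length. For bounded $\tau\ge1$, all claims follow from the a priori bounds. It therefore suffices to prove the estimates on one interval $[s,t]=[s_j,t_j]$, in terms of the distance to its endpoints.

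**Step 2: algebraic decay.** For integers $1\le k<(t-s)/2$, put $F_k=F(s+k,t-k)$. This sequence is nonincreasing. If $k\le(t-s)/8$, some integer $i\in[k,2k]$ satisfies
$$R_{s+i}^2+R_{t-i}^2\le F_k/k.\tag{A.8}$$
Lemma 3.5 then gives $F_{2k}\le F_i\le C(\sqrt{F_k/k}+1/k)$. Hence $g_k=kF_k$ satisfies
$$g_{2k}\le C(\sqrt{g_k}+1),\qquad g_1\le C.$$
So $g_k$ is bounded along the powers of two up to $(t-s)/4$. By monotonicity, $F_k\le C/k$ for all $k$, which proves (3.1).

Now let $t'\in[s,t]$ be at distance $\tau\ge4$ from $\{s,t\}$, and take $k=\lfloor\tau/4\rfloor$. The index in (A.8) has $R_{s+i}\le C/k$. Thus $|E(\rho_{s+i})-E(\Sigma_j)|\le C/k$ by (A.2), while $|E(\rho_{t'})-E(\rho_{s+i})|\le CF_k$ by (2.2). Lemma A.1(b) also gives $R(\rho_{t'})\le C\sqrt{F_k}$. Together with Proposition 3.1, this proves (i).

**Step 3: exponential decay.** Let $\Sigma_j=\{\nu\}$ be non-degenerate. Put $\kappa=\kappa(\nu)$, $\mathsf A=e^{L_\nu}$, $z_n=\rho_n-\nu$ and $\alpha_n=C(\|z_n\|+\|w_n\|)$. Lemmas A.1(a) and 3.4 give
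$$\|\phi_{n-1}-\mathsf A^*\phi_n\|\le\alpha_n\|\phi_n\|,\qquad\|w_n\|\le C\|\phi_n\|,\qquad\|z_{n+1}-\mathsf Az_n\|\le\alpha_n\|z_n\|+C\|w_n\| .\tag{A.9}$$
By Step 2, removing boundedly many indices from both ends of $[s,t]$ makes $\alpha_n\le\alpha$ for any prescribed $\alpha>0$. We keep the notation $[s,t]$.

Fix $a<b<\kappa$ and put $\varpi_n=e^{-a(n-s)}+e^{-a(t-n)}$. The powers of $\mathsf A$ on its stable spectral subspace, and of $\mathsf A^{-1}$ on its unstable one, are $O(e^{-bn})$. Suppose a sequence satisfies $\|q_n\|\le C$ and $\|q_{n+1}-\mathsf Aq_n\|\le\alpha\|q_n\|+C\varpi_n$. Solving for the stable part forward from $s$ and for the unstable part backward from $t$ gives
$$\|q_n\|\le C\varpi_n+C_b\sum_ie^{-b|n-i|}\big(\alpha\|q_i\|+C\varpi_i\big),$$
where $C_b$ depends only on $\mathsf A$ and $b$. Since $\varpi_i\le e^{a|n-i|}\varpi_n$, the number $Z=\max_n\|q_n\|/\varpi_n$ satisfies $Z\le C+C_{a,b}\,\alpha Z$. For small $\alpha$, we conclude that $\|q_n\|\le C\varpi_n$.

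Apply this first to $\phi_n$, with $\mathsf A^*$ and reversed time; this sequence is bounded by Lemma 3.4. It follows that $\|w_n\|\le C\varpi_n$. Applying it next to $z_n$ gives $\|z_n\|\le C\varpi_n$. Lemma A.1(a) extends the bound to non-integer layers, and (A.2) gives the energy estimate.

**Step 4: the endpoint rate.** If $\nu$ is stable, semisimplicity gives $\|\mathsf A^n\|\le Ce^{-\kappa n}$. In the equivalent norm $\sup_{n\ge0}e^{\kappa n}\|\mathsf A^nz\|$, the operator $\mathsf A$ has norm at most $e^{-\kappa}$, and so does $\mathsf A^*$ in the dual norm.

Step 3 shows that $\sum\alpha_n\le C$. Hence any product of $k$ consecutive factors $e^{-\kappa}+C\alpha_n$ is at most $Ce^{-\kappa k}$. Iterating (A.9) gives $\|w_n\|\le Ce^{-\kappa(t-n)}$, and then
$$\|z_n\|\le Ce^{-\kappa(n-s)}+C\sum_{s\le i<n}e^{-\kappa(n-i)}e^{-\kappa(t-i)}\le C\big(e^{-\kappa(n-s)}+e^{-\kappa(t-n)}\big).$$
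This completes the proof. ∎

*Proof of Corollary 3.7.* For small $\varepsilon$, the quoted results give $\mathcal S_{\mathfrak E}=\{\bar\mu^\pm\}$, with both states stable. Assumption 3.2 is thus void. Moreover, $\int x_1d\mu$ never vanishes on $\{E-E_{\min}\le\mathfrak E\}$, so it keeps its sign along $\mu_t^*$. By Theorem 3.6(ii), a plateau at the well of opposite sign has bounded length. The upper bound now follows from (ii) with $a=\kappa$, and from $E-E_{\min}\le\mathfrak E$ near the two ends.

*Optimality of the exponent.* In the norm of Step 4, the uncontrolled flow satisfies $\|z_{n+1}\|\le(e^{-\kappa}+C\|z_n\|)\|z_n\|$. For $\rho_0$ near $\nu$, it follows that
$$\|\rho_t-\nu\|\le Ce^{-\kappa t}\|\rho_0-\nu\|.\tag{A.10}$$
Take $\ell=0$, so that $W^*=0$. Let $q,\psi$ be eigenfunctions of $L_\nu,L_\nu^*$ for $-\kappa$ with $\langle\psi,q\rangle=1$. The input $\rho_0=\nu+hq$ is admissible for small $h>0$. By (A.10) and $z_{n+1}=\mathsf Az_n+O(\|z_n\|^2)$, we have $e^{\kappa n}\langle\psi,z_n\rangle=h+O(h^2)$ uniformly in $n$. Hence, by (A.4) and non-degeneracy,
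$$E(\rho_n)-E_{\min}\ge\int_n^{n+1}D\ge cR_{n+1}^2\ge c'h^2e^{-2\kappa n}.$$
Taking $T=2n\to\infty$ excludes any larger exponent.

*Escape.* Let $\hat W$ be a control of some depth $k$ whose cost from the input $\nu$ is $\ell(\nu)-2c_1$, with $c_1>0$. Compare $W^*$ with the control equal to $W^*$ on $[0,T/2]$, to $0$ on $[T/2,T-k]$, and to $\hat W$ afterwards. Since $\rho_{T/2}\to\nu$ as $T\to\infty$, (A.10) and continuity give $\ell(\mu_T^*)\le\ell(\nu)-c_1$ for large $T$.

If $E(\mu_T^*)\to E_{\min}$ along a sequence, then lower semicontinuity and the conserved sign force $\mu_T^*\to\nu$ narrowly. This contradicts the continuity of $\ell$. ∎

*Proof of Proposition 3.8.* Write $x=(x_1,\tilde x)$ and $A=\operatorname{diag}(\lambda_1,\tilde A)$. Let $r_t$ be the maximum of $|\tilde x|$ on $\operatorname{supp}\mu_t^*$. While the support lies in $\{x_1>0\}$, a maximizing point $x$ and any $y$ in the support satisfy
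$$\langle e_1-x_1x,Ay\rangle=\lambda_1y_1r^2-x_1\langle\tilde x,\tilde A\tilde y\rangle\ge(\lambda_1-\lambda_2)x_1r^2,\qquad\langle x,Ay\rangle\ge-\lambda_2 .$$
Therefore, for almost every $t$,
$$\tfrac d{dt}r^2\le-2c_0r^2(1-r^2)+2\|\sigma\|_\infty|W^*|\,r\sqrt{1-r^2}\le C_\sigma|W^*|^2/c_0 .$$
The total increase is at most $2C_\sigma\operatorname{osc}\ell/(\lambda_{\rm reg}c_0)<m_0^2$. So $r_t^2\le1-c$ throughout, and the support stays in the open hemisphere. The first inequality now gives $\frac d{dt}r^2\le-cr^2+C|W^*|^2$, hence $\int_0^Tr^2\le C$.

Let $Z_t\in C(\operatorname{supp}\mu_0;\mathbb R^{d-1})$ be the $\tilde x$-component of the characteristic flow, so that $\|Z_t\|_\infty=r_t$. It solves an equation $\dot Z=\mathcal F(Z)+\mathcal B(Z)W^*$. The coefficients have bounded first and second derivatives on $\{\|Z\|_\infty^2\le1-c/2\}$, with $\mathcal F(0)=0$ and
$$\mathcal F'(0)Z=e^{\lambda_1}\Big(\tilde A\int Z\,d\mu_0-\lambda_1Z\Big).$$
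Splitting $Z$ into its mean and fluctuation gives $\|e^{t\mathcal F'(0)}\|\le Ce^{-\kappa_0t}$. Put
$$P(s,t)=\exp\Big(-\kappa_0(t-s)+C\int_s^t(r+|W^*|)\Big).$$
By Gronwall's lemma, the linearized flow from $s$ to $t$ has norm at most $CP(s,t)$, and
$$r_t\le CP(0,t)+C\int_0^tP(s,t)|W_s^*|\,ds .$$
The 2-Wasserstein distance is controlled by the uniform distance between flows. Perturbing $W^*$ in a direction $V$ therefore gives $|\langle W^*,V\rangle|\le C\int_0^TP(s,T)|V_s|\,ds$. Thus $|W_s^*|\le CP(s,T)$ almost everywhere.

Since $r+|W^*|$ is bounded in $L^2(0,T)$, we have $P(s,t)\le Ce^{-\kappa_0(t-s)/2}$. The bounds on $r$ and $W^*$ then show that $r+|W^*|$ is bounded in $L^1(0,T)$. This improves the estimate to $P(s,t)\le Ce^{-\kappa_0(t-s)}$, and so $r_t\le C(e^{-\kappa_0t}+e^{-\kappa_0(T-t)})$. Finally, $E_{\min}=-e^{\lambda_1}/2$ and $\langle x,Ay\rangle\ge\lambda_1-(\lambda_1+\lambda_2)r_t^2$ on the support, so $E(\mu_t^*)-E_{\min}\le Cr_t^2$. ∎

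### A.4 Proof for Section 4

*Proof of Proposition 4.1.* For a probability density $1+q$,
$$E(1+q)-E(1)\le\varepsilon\|q\|^2-\tfrac12\langle q,Kq\rangle .\tag{A.11}$$
The right side is negative when $q=hx_1+O(h^2)$ and $h\ne0$ is small. So $\omega$ is stationary but is not a minimizer.

(a) Let $\nu$ be a minimizer and $\tilde\nu\ne\nu$ a rotated copy. Put $g=\nu-\tilde\nu$, $\mu_0=\nu$ and $\ell(\mu)=\langle g,\mu-\tilde\nu\rangle^2$. Rotating $\nu$ into $\tilde\nu$ in $\lfloor T\rfloor$ equal steps gives a pseudo-orbit in $\mathcal S$ with $v_n=0$ and defects $O(1/T)$. Lemma A.3 then yields $\min J\le C/T$. Since $E(\mu_0)=E_{\min}$, (2.2) shows that, for large $T$,
$$\int_0^T(|W^*|^2+D)\le C/T,\qquad|\langle g,\rho_T-\rho_0\rangle|\ge\tfrac12\|g\|^2 .$$
By (2.1), $|\frac d{dt}\langle g,\rho_t\rangle|\le C(|W^*|^2+D)^{1/2}$. The set $\{\tau<cT\}$ has measure at most $2mcT$, so by Cauchy–Schwarz it contributes at most $C\sqrt{mc}$ to the change in $\langle g,\rho_t\rangle$. As $m$ is bounded, the set $\{\tau\ge cT\}$ contributes at least $\frac14\|g\|^2$ when $c$ is small. Cauchy–Schwarz on this set proves the claim, after decreasing $c$.

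(b) Let $\mathcal S_-=\{\nu\in\mathcal S:E(\nu)<E(\omega)\}$, a nonempty compact union of components. Let $\ell$ be the 1-Wasserstein distance to $\mathcal S_-$.

Use the field $h\nabla x_1$ on $[0,1]$ and no control afterwards. Since $x_1$ is an eigenfunction of $\Delta$ and $L_\omega$, Lemma A.1(a) gives $\rho_1=1+chx_1+O(h^2)$ with $c>0$. By (A.11), $E(\rho_1)<E(\omega)$ for small $h\neq0$. Along the subsequent free flow, the energy decreases and $R(\rho_t)\to0$ by (A.4) and Lemma A.1(b). By compactness, this flow approaches $\mathcal S_-$. Since $h$ is arbitrarily small, $\min J\to0$ as $T\to\infty$.

Thus $\|W^*\|\to0$ and $\ell(\mu_T^*)\to0$. For fixed $k\ge1$, the optimal states satisfy $\rho_k\to1$. Moreover, every limit point of $\rho_{T-k}$ is carried by the free flow to some $\nu\in\mathcal S_-$ in time $k$. The difference $q$ between this flow and $\nu$ satisfies $\|\partial_tq-\varepsilon\Delta q\|\le C\|q\|_{H^1}$ and vanishes at time $k$. By backward uniqueness (Bardos and Tartar, 1973), such a function vanishes identically. The limit point therefore lies in $\mathcal S_-$.

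Suppose that $m=1$ along a sequence $T\to\infty$. After extraction, the component $\Sigma_1$ is fixed. Theorem 3.6(i) then places both $\omega$ and a point of $\mathcal S_-$ within $Ck^{-\gamma}$ of $\Sigma_1$, for every $k$. Hence $\Sigma_1$ contains $\omega$ and meets $\mathcal S_-$. This is impossible, because $E$ is constant on $\Sigma_1$. ∎
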